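\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\pmin}{\underline{p}}
\theoremstyle{remark}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error bound for local recursive least squares in discrete-time adaptive fuzzy control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Campos and Quadros introduced a membership-weighted local recursive least squares (RLS) law for Takagi--Sugeno (TS) approximators with constant consequents. Their main theorem states that, when the squared local approximation errors are at most $\delta$, the adaptation errors are bounded and, for a rule that stays active, the squared error is ultimately at most $4\delta$. We prove this with one application of the triangle inequality, since each update is a convex combination of the old estimate and the new measurement. The proof needs no Lyapunov function and gives the optimal bound $\delta$. Staying active is taken to mean that the memberships of the rule have a divergent sum over time, and we show that positive memberships alone are not enough. The same inequality gives shorter proofs and smaller ultimate bounds for their Linear Matrix Inequality (LMI) designs, along trajectories on which the model and the approximation bound are valid. The sector-bounded design keeps their assumptions that the estimated nonlinearity and the active ideal consequents lie in the sector.
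\end{abstract}

\begin{highlights}
    \item The local RLS error bound follows from the triangle inequality, with $\delta$ in place of $4\delta$ for every rule whose memberships have a divergent sum.
    \item Summing the same inequality over time bounds the closed loop states under the original model, LMI and sector hypotheses, with no condition on rule activation.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Indirect adaptive controllers often represent an unknown nonlinearity by a fuzzy model and fit its parameters by recursive least squares (RLS) with forgetting. The usual guarantees for this estimator require persistent excitation. Under that condition, exponential convergence is known for a constant forgetting factor \citep{Johnstone1982}, convergence for a variable one \citep{Bruce2020}, and ultimate boundedness under bounded noise for a general family of forgetting schemes \citep[Theorem 3]{Lai2023}. A regulated system, however, may stop visiting most of the fuzzy rules.

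Local estimation addresses this by fitting each local model separately, as in evolving Takagi--Sugeno (TS) models \citep{Angelov2004} and in the recursive local regression of Nielsen et al.\ \citep{Nielsen2000}, whose forgetting factor varies with the scheduling signal. Campos and Quadros \citep{Campos2026} proposed a law of this kind, with constant consequents and one scalar covariance per rule, and based three Linear Matrix Inequality (LMI) controller designs on it. Their main result \citep[Theorem 1]{Campos2026} ultimately bounds the squared adaptation error of an active rule by $4\delta$, where $\delta$ bounds the squared local approximation error.

Their proof is the only one we know. It expands the increment of a covariance-weighted quadratic Lyapunov function, splits the cross term by Young's inequality with a membership-dependent weight, simplifies the resulting rational expressions, optimizes a further parameter, and finally passes to the limit in the covariance. All of these steps can be removed by estimating the norm of the error instead of its square, because the adaptation gain is a scalar between zero and one.

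The ingredients are classical. A locally constant least squares fit is a weighted mean of the data \citep{Nadaraya1964,Watson1964}, a fact that Aswani et al.\ \citep{Aswani2013} used to bound a learned model in predictive control. Averaged iterations with a divergent sum of gains are standard in fixed point theory, following Mann \citep{Mann1953}. The recursions for the error and the inverse covariance already appear in \citep{Campos2026}, as does the device of subtracting the limiting value from a scalar recursion. For the closed loop we use an input-to-state stability argument \citep{Jiang2001} and the LMIs of \citep{Campos2026}, which involve a slack matrix as in \citep{deOliveira1999} and a sector multiplier as in \citep{Dong2009}. No result from these works is needed in the proofs below.

With these ingredients, we obtain the following.
\begin{itemize}
    \item A short proof of \citep[Theorem 1]{Campos2026}, for any positive initial covariances. It gives an explicit transient, and the optimal limit $\delta$ for each rule whose memberships have a divergent sum (Theorem \ref{thm:estimator}).
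    \item Shorter proofs, with smaller bounds, of the closed loop results \citep[Theorems 2--4]{Campos2026}, along trajectories on which the model and the approximation bound are valid (Theorems \ref{thm:matched}--\ref{thm:norm}). The sector-bounded case keeps two assumptions made in the text of \citep{Campos2026} (Assumption \ref{asm:sector}).
    \item Examples showing that two informal phrases in \citep{Campos2026} cannot be read more strongly: a nonzero membership at every sample does not force convergence, and the closed loop bound has no entry time that is uniform over bounded initial data (Section \ref{sec:examples}).
\end{itemize}
The approximate feedforward design \citep[Theorem 5]{Campos2026} does not depend on the estimator and is not considered here.

\textbf{Notation:} Vectors are bold and are columns (the consequents in \citep{Campos2026} are rows). We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[t]_+=\max\{t,0\}$. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. A block marked $\ast$ is determined by symmetry.

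\section{Problem statement}

The plant is
\begin{equation}
    \vec{x}_{k+1} = A(\vec{x}_k)\vec{x}_k + B(\vec{x}_k)\vec{u}_k + G(\vec{x}_k)\vec{\varphi}(\vec{x}_k), \qquad k\geq 0, \label{eq:sys}
\end{equation}
with measured state $\vec{x}_k\in\mathbb{R}^n$ and input $\vec{u}_k\in\mathbb{R}^m$. The matrix functions $A$, $B$, $G$ are known, $G$ has full column rank, and the function $\vec{\varphi}$, with values in $\mathbb{R}^s$, is unknown. From now on, a matrix function written without an argument is evaluated at $\vec{x}_k$.

The approximator has $r$ rules, with memberships $h_{ik}=h_i(\vec{x}_k)\geq0$ such that $\sum_{i=1}^r h_{ik}=1$. Rule $i$ has a fixed ideal consequent $\vec{\theta}_i\in\mathbb{R}^s$ and an estimate $\hat{\vec{\theta}}_{ik}$. The estimated nonlinearity, the adaptation errors and the local approximation errors are
\begin{equation*}
    \hat{\vec{\varphi}}_k=\sum_{i=1}^r h_{ik}\hat{\vec{\theta}}_{ik}, \qquad
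    \tilde{\vec{\theta}}_{ik}=\vec{\theta}_i-\hat{\vec{\theta}}_{ik}, \qquad
    \vec{\varepsilon}_{ik}=\vec{\varphi}(\vec{x}_k)-\vec{\theta}_i.
\end{equation*}
In \citep{Campos2026}, the same vector $\vec{\varepsilon}_{ik}$ is written as $\vec{\varepsilon}_k+\sum_j h_{jk}(\vec{\theta}_j-\vec{\theta}_i)$, where $\vec{\varepsilon}_k=\vec{\varphi}(\vec{x}_k)-\sum_j h_{jk}\vec{\theta}_j$ is the global approximation error. We need their bound on it only for the active rules.

\begin{asm}[Local approximation] \label{asm:delta}
    There is $\delta\geq0$ such that $\|\vec{\varepsilon}_{ik}\|^2\leq\delta$ whenever $h_{ik}>0$.
\end{asm}

Given $\alpha\in(0,1)$ and initial covariances $p_{i0}>0$, the local RLS law of \citep{Campos2026} is
\begin{align}
    p_{i(k+1)} &= \frac{p_{ik}}{1-\alpha h_{ik}+h_{ik}p_{ik}}, \label{eq:cov}\\
    \hat{\vec{\theta}}_{i(k+1)} &= \hat{\vec{\theta}}_{ik}+p_{i(k+1)}h_{ik}(G^TG)^{-1}G^T\vec{e}^{(i)}_{k+1}, \label{eq:rls}
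\end{align}
where $\vec{e}^{(i)}_{k+1}=\vec{x}_{k+1}-A\vec{x}_k-B\vec{u}_k-G\hat{\vec{\theta}}_{ik}$. We set
\begin{equation*}
    \pmin=\min\{\alpha,p_{10},\dots,p_{r0}\},
\end{equation*}
so that $\pmin=\alpha$ for the initialization $p_{i0}\geq\alpha$ used in \citep{Campos2026}.

\section{Local Model Estimation} \label{sec:estimation}

Let $g_{ik}=p_{i(k+1)}h_{ik}$ be the adaptation gain. By \eqref{eq:sys}, $\vec{e}^{(i)}_{k+1}=G(\vec{\varphi}(\vec{x}_k)-\hat{\vec{\theta}}_{ik})$, so \eqref{eq:rls} reads
\begin{equation}
    \hat{\vec{\theta}}_{i(k+1)}=(1-g_{ik})\hat{\vec{\theta}}_{ik}+g_{ik}\vec{\varphi}(\vec{x}_k). \label{eq:average}
\end{equation}

Inverting \eqref{eq:cov} gives $p_{i(k+1)}^{-1}=(1-\alpha h_{ik})p_{ik}^{-1}+(\alpha h_{ik})\alpha^{-1}$. This number exceeds $h_{ik}$. It is also a weighted mean of $p_{ik}^{-1}$ and $\alpha^{-1}$, hence at most $1/\pmin$ by induction. Therefore
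\begin{equation}
    \pmin\, h_{ik}\leq g_{ik}<1. \label{eq:gain}
\end{equation}

Subtract \eqref{eq:average} from $\vec{\theta}_i$. The triangle inequality and Assumption \ref{asm:delta} give
\begin{equation}
    \|\tilde{\vec{\theta}}_{i(k+1)}\|\leq(1-g_{ik})\|\tilde{\vec{\theta}}_{ik}\|+g_{ik}\sqrt{\delta}, \label{eq:triangle}
\end{equation}
which also holds when $h_{ik}=0$, since then $g_{ik}=0$. Subtracting $\sqrt\delta$ from both sides and using \eqref{eq:gain}, we see that the excess $D_{ik}=[\|\tilde{\vec{\theta}}_{ik}\|-\sqrt{\delta}]_+$ satisfies
\begin{equation}
    D_{i(k+1)}\leq(1-\pmin\, h_{ik})D_{ik}. \label{eq:contraction}
\end{equation}

\begin{thm} \label{thm:estimator}
    Under Assumption \ref{asm:delta}, for any inputs and initial estimates, the law \eqref{eq:cov}--\eqref{eq:rls} satisfies, for all $i$ and $k$,
    \begin{equation}
        \|\tilde{\vec{\theta}}_{ik}\|\leq\sqrt{\delta}+D_{i0}\exp\Big(-\pmin\sum_{t=0}^{k-1}h_{it}\Big). \label{eq:main}
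    \end{equation}
    In particular, every adaptation error is bounded and, if $\sum_k h_{ik}=\infty$, then
    \begin{equation*}
        \limsup_{k\to\infty}\|\tilde{\vec{\theta}}_{ik}\|^2\leq\delta.
    \end{equation*}
\end{thm}
\begin{proof}
    Iterate \eqref{eq:contraction} and use $1-t\leq e^{-t}$.
\end{proof}

\begin{rem}
    For $\delta>0$, \eqref{eq:main} gives the bound $\|\tilde{\vec{\theta}}_{ik}\|^2\leq4\delta$ of \citep[Theorem 1]{Campos2026} as soon as its last term is at most $\sqrt\delta$, that is, after a finite amount of accumulated membership. The activation condition is written there as ``$h_{ik}\neq0$''. The original proof needs a product $\prod_k(1-\gamma\alpha h_{ik})$, with $\gamma\in(0,1)$, to vanish, and this is equivalent to our condition $\sum_k h_{ik}=\infty$. Without it the conclusion is false (Section \ref{sec:ex_activation}). It holds whenever $h_{ik}$ does not tend to zero, for instance for Gaussian memberships along a bounded trajectory.
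\end{rem}

\begin{rem} \label{rem:projection}
    Euclidean projection onto a closed convex set containing $\vec{\theta}_i$ does not increase the distance to $\vec{\theta}_i$. Hence \eqref{eq:triangle}, \eqref{eq:contraction} and Theorem \ref{thm:estimator} still hold if each update is followed by such a projection, with a set that may depend on $i$ and $k$.
\end{rem}

\section{LMI Controller Synthesis} \label{sec:control}

The proof of the main theorem is complete, and we turn to its closed loop consequences. The estimation errors enter the loop through
\begin{equation*}
    \vec{d}_k=\vec{\varphi}(\vec{x}_k)-\hat{\vec{\varphi}}_k=\sum_{i=1}^r h_{ik}(\vec{\varepsilon}_{ik}+\tilde{\vec{\theta}}_{ik}).
\end{equation*}
A rule contributes to $\vec{d}_k$ with the same weight with which it learns in \eqref{eq:contraction}. For this reason, the next lemma needs no activation condition.

\begin{lem} \label{lem:loop}
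    Suppose that Assumption \ref{asm:delta} and \eqref{eq:contraction} hold. Let $\lambda>0$, $\eta\in(0,1]$ and $c,w\geq0$, and suppose that a sequence $V_k\geq\lambda\|\vec{x}_k\|^2$ satisfies
    \begin{equation}
        V_{k+1}\leq(1-\eta)V_k+c\|\vec{d}_k\|^2+w. \label{eq:dissipation}
    \end{equation}
    Then, with $R=(4c\delta+w)/(\eta\lambda)$ and $\sigma=\sum_i D_{i0}/\pmin$,
    \begin{equation}
        \sum_{k=0}^\infty\big[\|\vec{x}_k\|^2-R\big]_+\leq\frac{V_0+c\sigma(4\sqrt\delta+\sigma)}{\eta\lambda}. \label{eq:ultimate}
    \end{equation}
    In particular, the states are bounded and $\limsup_k\|\vec{x}_k\|^2\leq R$.
\end{lem}
\begin{proof}
    Put $b_k=\sum_i h_{ik}D_{ik}$, so that $\|\vec{d}_k\|\leq2\sqrt\delta+b_k$. By \eqref{eq:contraction}, $\pmin\,h_{ik}D_{ik}\leq D_{ik}-D_{i(k+1)}$, and summing gives $\sum_k b_k\leq\sigma$. In particular $b_k\leq\sigma$, so $\|\vec{d}_k\|^2\leq4\delta+(4\sqrt\delta+\sigma)b_k$. By \eqref{eq:dissipation}, the excess $W_k=[V_k-\lambda R]_+$ then obeys
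    \begin{equation*}
        W_{k+1}\leq(1-\eta)W_k+c(4\sqrt\delta+\sigma)b_k.
    \end{equation*}
    Summing again gives $\eta\sum_kW_k\leq W_0+c\sigma(4\sqrt\delta+\sigma)$. Finally, $W_0\leq V_0$ and $W_k\geq\lambda[\|\vec{x}_k\|^2-R]_+$.
\end{proof}

\begin{rem}
    Inequality \eqref{eq:ultimate} is our precise form of the ultimate uniform boundedness asserted in \citep{Campos2026}. The level $R$ does not depend on the initial data, and $\|\vec{x}_k\|^2\leq R'$ holds from some time on for every $R'>R$. Both $\sup_k\|\vec{x}_k\|$ and the number of samples with $\|\vec{x}_k\|^2>R'$ are bounded uniformly when $V_0$ and $\sigma$ are bounded. The time of the last such sample need not be (Section \ref{sec:ex_time}).
\end{rem}

It remains to obtain \eqref{eq:dissipation} from the LMIs. As in \citep{Campos2026}, we work along a trajectory on which the plant has an exact TS description.

\begin{asm}[TS description] \label{asm:TS}
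    For every $k$, there are weights $\mu_{ik}=\mu_i(\vec{x}_k)\geq0$, $i=1,\dots,r_m$, with sum one, such that $[A\ \ B\ \ G]=\sum_i\mu_{ik}[A_i\ \ B_i\ \ G_i]$ for constant matrices $A_i$, $B_i$, $G_i$.
\end{asm}

Throughout this section, $\lambda>0$ and $\eta\in(0,1]$ are fixed. Each design consists of symmetric matrices $P_i$, a nonsingular matrix $M$, matrices $\bar K_i$ and some further variables, such that
\begin{equation}
    0<P_i\leq\lambda^{-1}I, \qquad Q_{ij\ell}+Q_{ji\ell}\leq0 \qquad\text{for all } i,j,\ell. \label{eq:LMI}
\end{equation}
The matrices $Q_{ij\ell}$ are given in each subsection, using the abbreviation $N_i=(1-\eta)(M+M^T-P_i)$. The feedback gain is $K=\sum_j\mu_{jk}\bar K_jM^{-1}$.

Fix $k$. By \eqref{eq:LMI},
\begin{equation*}
    Q=\sum_{i,j,\ell}\mu_{ik}\,\mu_{jk}\,\mu_{\ell(k+1)}\,Q_{ij\ell}\leq0.
\end{equation*}
Let $P=\sum_i\mu_{ik}P_i$, $P_+=\sum_\ell\mu_{\ell(k+1)}P_\ell$ and $N=\sum_i\mu_{ik}N_i$, and define
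\begin{equation*}
    V_k=\vec{x}_k^TP^{-1}\vec{x}_k\geq\lambda\|\vec{x}_k\|^2, \qquad \vec{v}=M^{-1}\vec{x}_k, \qquad \vec{y}=P_+^{-1}\vec{x}_{k+1}.
\end{equation*}
Then
\begin{equation}
    \vec{v}^TN\vec{v}\leq(1-\eta)V_k, \qquad 2\vec{y}^T\vec{x}_{k+1}-\vec{y}^TP_+\vec{y}=V_{k+1}, \label{eq:facts}
\end{equation}
where the first relation comes from expanding $(\vec{x}_k-P\vec{v})^TP^{-1}(\vec{x}_k-P\vec{v})\geq0$. In each case below, we evaluate the quadratic form of $Q$ at a single stacked vector $\vec{z}$.

\subsection{Matched Nonlinearity}

\begin{asm}[Matched Nonlinearity] \label{asm:matched}
    $G=BF$ for a known matrix function $F$.
\end{asm}

The control law $\vec{u}_k=K\vec{x}_k-F\hat{\vec{\varphi}}_k$ gives $\vec{x}_{k+1}=(A+BK)\vec{x}_k+G\vec{d}_k$. Take
\begin{equation}
    Q_{ij\ell}=\begin{bmatrix}-N_i&\ast&\ast\\ A_iM+B_i\bar K_j&-P_\ell&\ast\\ 0&G_i^T&-\frac{\nu}{r+1}I\end{bmatrix} \label{eq:Qmatched}
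\end{equation}
and $\vec{z}=(\vec{v},\vec{y},\vec{d}_k)$. Then
\begin{equation}
    0\geq\vec{z}^TQ\vec{z}=-\vec{v}^TN\vec{v}+2\vec{y}^T\vec{x}_{k+1}-\vec{y}^TP_+\vec{y}-\tfrac{\nu}{r+1}\|\vec{d}_k\|^2. \label{eq:form}
\end{equation}
By \eqref{eq:facts}, inequality \eqref{eq:dissipation} holds with $c=\nu/(r+1)$ and $w=0$. Lemma \ref{lem:loop} now proves the following theorem.

\begin{thm} \label{thm:matched}
    Let Assumptions \ref{asm:delta}, \ref{asm:TS} and \ref{asm:matched} hold, and let \eqref{eq:LMI} hold with \eqref{eq:Qmatched} for some $\nu\geq0$. Then the closed loop formed by $\vec{u}_k=K\vec{x}_k-F\hat{\vec{\varphi}}_k$ and \eqref{eq:cov}--\eqref{eq:rls} satisfies \eqref{eq:ultimate} with $c=\nu/(r+1)$ and
    \begin{equation}
        R=\frac{4\nu\delta}{(r+1)\eta\lambda}. \label{eq:R}
    \end{equation}
\end{thm}

The bound in \citep[Theorems 2 and 3]{Campos2026} is $\nu\delta(1+4\bar p^2/\alpha^2)(1+\eta)/(\eta\lambda)$, where $\bar p\geq\alpha$ bounds the initial covariances. It is at least $\frac54(r+1)(1+\eta)$ times \eqref{eq:R}.

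\subsection{Sector-bounded Nonlinearities}

Given $\Phi_1,\Phi_2\in\mathbb{R}^{s\times n}$, let $\mathcal{S}_k=\{\vec{\xi}\in\mathbb{R}^s:\Phi_1\vec{x}_k\leq\vec{\xi}\leq\Phi_2\vec{x}_k\}$. In this design, the update \eqref{eq:rls} of each rule with $h_{ik}>0$ is followed by projection onto the box $\mathcal{S}_k$. Besides $\vec{\varphi}(\vec{x}_k)\in\mathcal{S}_k$, the text of \citep[Section 4.2]{Campos2026} makes the following two assumptions, which are the ones the proof uses.

\begin{asm}[Sector bounds] \label{asm:sector}
    For every $k$: (a) $\hat{\vec{\varphi}}_k\in\mathcal{S}_k$, and (b) $\vec{\theta}_i\in\mathcal{S}_k$ whenever $h_{ik}>0$.
\end{asm}

By (b) and Remark \ref{rem:projection}, inequality \eqref{eq:contraction} holds. Put $\Phi=\Phi_2-\Phi_1$ and $\bar{\vec{\varphi}}_k=\hat{\vec{\varphi}}_k-\Phi_1\vec{x}_k$, so that $0\leq\bar{\vec{\varphi}}_k\leq\Phi\vec{x}_k$ by (a). Given a diagonal matrix $\bar\Omega>0$ and matrices $\bar F_j$, let $F=\sum_j\mu_{jk}\bar F_j\bar\Omega^{-1}$. The control law $\vec{u}_k=K\vec{x}_k-F\bar{\vec{\varphi}}_k$ gives
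\begin{equation*}
    \vec{x}_{k+1}=(A+G\Phi_1+BK)\vec{x}_k+(G-BF)\bar{\vec{\varphi}}_k+G\vec{d}_k.
\end{equation*}
Take
\begin{equation}
    Q_{ij\ell}=\begin{bmatrix}-N_i&\ast&\ast&\ast\\ \Phi M&-2\bar\Omega&\ast&\ast\\ (A_i+G_i\Phi_1)M+B_i\bar K_j&G_i\bar\Omega-B_i\bar F_j&-P_\ell&\ast\\ 0&0&G_i^T&-\frac{\nu}{r+1}I\end{bmatrix} \label{eq:Qsector}
\end{equation}
and $\vec{z}=(\vec{v},\bar\Omega^{-1}\bar{\vec{\varphi}}_k,\vec{y},\vec{d}_k)$. Then $\vec{z}^TQ\vec{z}$ equals the right side of \eqref{eq:form} plus the nonnegative term $2\bar{\vec{\varphi}}_k^T\bar\Omega^{-1}(\Phi\vec{x}_k-\bar{\vec{\varphi}}_k)$. So \eqref{eq:dissipation} holds as before, and Lemma \ref{lem:loop} applies.

\begin{thm} \label{thm:sector}
    Let Assumptions \ref{asm:delta}, \ref{asm:TS} and \ref{asm:sector} hold, and let \eqref{eq:LMI} hold with \eqref{eq:Qsector} for some $\nu\geq0$, diagonal $\bar\Omega>0$ and matrices $\bar F_j$. Then the closed loop formed by $\vec{u}_k=K\vec{x}_k-F\bar{\vec{\varphi}}_k$ and \eqref{eq:cov}--\eqref{eq:rls}, with the active rules projected onto $\mathcal{S}_k$, satisfies \eqref{eq:ultimate} with $c=\nu/(r+1)$ and $R$ given by \eqref{eq:R}.
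\end{thm}

\begin{rem}
    The term $B_i\bar K_j$ in \eqref{eq:Qsector} appears in the derivation in \citep{Campos2026} but is missing from the printed theorem, and we have restored it. Also, (a) is not enforced by the projection, because an estimate projected onto $\mathcal{S}_k$ is used at time $k+1$. One can instead project the rules active at time $k$ onto $\mathcal{S}_k$ just before computing $\vec{u}_k$. Then (a) holds by convexity and the proof is unchanged. Condition (b) is restrictive, and we have not removed it.
\end{rem}

\subsection{Norm-bounded Nonlinearity}

Here $F$ is a freely chosen matrix function, and every update is followed by projection onto the ball $\mathcal{B}=\{\vec{\xi}:\|\vec{\xi}\|^2\leq\psi\}$.

\begin{asm}[Norm bounds] \label{asm:norm}
    For every $k$, $\vec{\varphi}(\vec{x}_k)\in\mathcal{B}$ and $\|G-BF\|^2\leq\kappa$.
\end{asm}

Take the initial estimates in $\mathcal{B}$ (otherwise, start counting time after the first update). By \eqref{eq:average} and \eqref{eq:gain}, each update is a convex combination of two points of $\mathcal{B}$, so the projection never acts. Thus $\hat{\vec{\varphi}}_k\in\mathcal{B}$, and \eqref{eq:contraction} holds whether or not the ideal consequents lie in $\mathcal{B}$.

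Let $\breve{\vec{\varphi}}_k=(G-BF)\hat{\vec{\varphi}}_k$, so that $\|\breve{\vec{\varphi}}_k\|^2\leq\kappa\psi$. The control law $\vec{u}_k=K\vec{x}_k-F\hat{\vec{\varphi}}_k$ gives $\vec{x}_{k+1}=(A+BK)\vec{x}_k+\breve{\vec{\varphi}}_k+G\vec{d}_k$. Take
\begin{equation}
    Q_{ij\ell}=\begin{bmatrix}-N_i&\ast&\ast&\ast\\ 0&-\nu_2I&\ast&\ast\\ A_iM+B_i\bar K_j&I&-P_\ell&\ast\\ 0&0&G_i^T&-\frac{\nu_1}{r+1}I\end{bmatrix} \label{eq:Qnorm}
\end{equation}
and $\vec{z}=(\vec{v},\breve{\vec{\varphi}}_k,\vec{y},\vec{d}_k)$. Then $\vec{z}^TQ\vec{z}$ equals the right side of \eqref{eq:form}, with $\nu=\nu_1$, minus $\nu_2\|\breve{\vec{\varphi}}_k\|^2$. So \eqref{eq:dissipation} holds with $c=\nu_1/(r+1)$ and $w=\nu_2\kappa\psi$, and Lemma \ref{lem:loop} applies once more.

\begin{thm} \label{thm:norm}
    Let Assumptions \ref{asm:delta}, \ref{asm:TS} and \ref{asm:norm} hold, and let \eqref{eq:LMI} hold with \eqref{eq:Qnorm} for some $\nu_1,\nu_2\geq0$. For initial estimates in $\mathcal{B}$, the closed loop formed by $\vec{u}_k=K\vec{x}_k-F\hat{\vec{\varphi}}_k$ and \eqref{eq:cov}--\eqref{eq:rls}, with or without projection onto $\mathcal{B}$, satisfies \eqref{eq:ultimate} with $c=\nu_1/(r+1)$ and
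    \begin{equation*}
        R=\frac{1}{\eta\lambda}\left(\frac{4\nu_1\delta}{r+1}+\nu_2\kappa\psi\right).
    \end{equation*}
\end{thm}

The bound in \citep[Theorem 4]{Campos2026} has $1+4\bar p^2/\alpha^2$ in place of $4/(r+1)$, and a further overall factor $1+\eta$.

\section{Examples} \label{sec:examples}

The three examples use the scalar plant $x_{k+1}=u_k+\varphi(x_k)$ with $\alpha=p_{i0}=1/2$. Then $p_{ik}=1/2$ and $g_{ik}=h_{ik}/2$ for all $k$.

\subsection{Optimality of the constant}

Let $r=1$ and $\varphi(x)=\sqrt\delta\cos x$. The best uniform constant approximation on $[-\pi,\pi]$ is $\theta_1=0$, and Assumption \ref{asm:delta} holds. With $x_0=\hat\theta_{10}=0$ and $u_k=-\sqrt\delta$, the state stays at zero and $\hat\theta_{1k}=(1-2^{-k})\sqrt\delta$. Hence $\tilde\theta_{1k}^2\to\delta$, and the limit in Theorem \ref{thm:estimator} cannot be lowered.

\subsection{Summable memberships} \label{sec:ex_activation}

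Let $\varphi=0$ and $\theta_1=\theta_2=0$, so that $\delta=0$, and let $h_1(x)=x$ and $h_2(x)=1-x$ on $[0,1]$. With $x_0=1/2$ and $u_k=x_k/2$, we have $h_{1k}=2^{-k-1}\neq0$ for every $k$. Nevertheless,
\begin{equation*}
    |\tilde\theta_{1k}|=|\tilde\theta_{10}|\prod_{t<k}(1-2^{-t-2})\geq|\tilde\theta_{10}|\Big(1-\sum_{t\geq0}2^{-t-2}\Big)=\frac{|\tilde\theta_{10}|}{2}.
\end{equation*}
So nonzero memberships alone do not give an ultimate bound equal to any multiple of $\delta$.

\subsection{Late activation of a rule} \label{sec:ex_time}

Let $\varphi(x)=3\max\{-1,\min\{x,1\}\}$, $\theta_1=\theta_2=0$ and $\delta=9$. Let $h_2=1-h_1$ equal $0$ for $|x|\leq1/2$ and $1$ for $|x|\geq1$, with linear interpolation in between. The control law $u_k=-\hat\varphi_k$ satisfies the hypotheses of Theorem \ref{thm:matched} with $r_m=1$, $M=P_1=F=\lambda=1$, $\bar K_1=0$, $\eta=1/2$ and $\nu=3$.

Fix $L>0$ and an integer $\tau\geq1$, and start from $x_0=\hat\theta_{10}=2^{-\tau}$ and $\hat\theta_{20}=-L$. While $|x_k|\leq1/2$, the second rule is idle and
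\begin{equation*}
    x_{k+1}=3x_k-\hat\theta_{1k}, \qquad \hat\theta_{1(k+1)}=\tfrac12\hat\theta_{1k}+\tfrac32x_k.
\end{equation*}
It follows that $x_k=\hat\theta_{1k}=2^{k-\tau}$ for $k\leq\tau$, and then $x_{\tau+1}=3+L$. For fixed $L$, the initial data stay bounded as $\tau\to\infty$. Since $L$ is arbitrary, no fixed ultimate bound holds from a time that is uniform over each bounded set of initial data.

\section{Conclusion and future works}

The local RLS law of Campos and Quadros averages measurements that lie within $\sqrt\delta$ of the ideal consequent. The distance from the estimate to that ball therefore contracts whenever the rule is active. Iterating this contraction proves their estimator theorem with the optimal constant (Theorem \ref{thm:estimator}). Summing it gives the closed loop bounds under the stated model, LMI and sector hypotheses (Theorems \ref{thm:matched}--\ref{thm:norm}).

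The argument depends on the gain being a scalar, so it does not directly cover affine consequents. Two further questions are how to guarantee that the trajectory stays in the region where Assumptions \ref{asm:delta} and \ref{asm:TS} hold, and whether Assumption \ref{asm:sector}(b) can be removed without enlarging the bound.

\end{document}
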